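# On the Sample Cost of Width in Continual Learning with Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Taheri, Ghosh and Mazumdar showed that gradient descent on a quadratic network learns $K$ orthogonal XOR-cluster tasks in sequence, using $\widetilde\Theta(d^2K)$ samples per task, width $m=\widetilde\Omega(d^8K^4)$ and early stopping. We determine how far these requirements can be lowered. For the same network, initialization and hinge loss, we derive a closed formula for the test loss of every task. It holds for all widths from polylogarithmic to polynomial, all polynomially bounded sample sizes, and all training horizons, including training to zero loss.

The formula gives a lower bound with a sharp constant. Whatever the stopping time, test loss $\varepsilon$ requires
$$n\ \ge\ (1-o(1))\,\frac{\sigma^4d^3\sqrt m}{\varepsilon}\,\operatorname{arsinh}\frac{2(1-\varepsilon)d}{\sqrt m}\ =\ \widetilde\Theta\big(d\min\{\sqrt m,d\}\big)$$
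samples, where $\sigma$ is the noise level, and $1+o(1)$ times this number suffices. The quadratic sample size is therefore optimal for wide networks, and width is its cause. Test-time forgetting, in contrast, vanishes throughout the range, however few samples the later tasks have and however long they are trained.

## 1 Introduction

### 1.1 Motivation

A continual learner must acquire each task and then retain it. Taheri, Ghosh and Mazumdar (2025), henceforth TGM, gave explicit conditions under which a neural network does both. They train a quadratic network of width $m$ on XOR-cluster tasks, with $n$ samples and $T$ steps of size $\eta$ per task. Their forgetting bound contains the terms $\eta T\sqrt K/(d\sqrt n)$ and $\eta^2T^2K^2/\sqrt m$, and they take $\eta T=\Theta(d^2)$. This suggests that retention needs large later datasets, a very wide network and early stopping.

An upper bound cannot tell us which of these resources are necessary, or whether they are spent on acquisition or on retention. Moreover, the analysis of TGM is confined to the kernel regime and to the linear part of the hinge loss. A lower bound has to leave both, since a narrower network or a longer run might do better.

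We answer these questions by computing the test loss itself. The margin of a training point grows for two reasons: the network learns the cluster means, and it memorizes the noise in that point. Only the first transfers to test points, but the hinge loss stops training once their sum reaches one. A narrow network soon learns the means at an exponential rate, while a wide one learns them only linearly. The speed of memorization does not depend on the width. A wider network therefore needs more samples to keep memorization from finishing first.

**Techniques and Contributions.** We split each task into two phases. In the first, every sample has positive loss, and we solve the dynamics without linearizing the network. In the second, samples repeatedly cross the kink of the loss. At small width, a bound on the distance travelled does not control this phase, because a tiny change of the weights can cancel the gradient of a sample. We combine a perceptron argument with leave-one-out trajectories, and use a restricted isometry to show that gradient descent halts. Finally, a comparison with a rescaled network shows that the output bias is not amplified from task to task. Our contributions are as follows.

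- We give the test loss of every task at every later stage in closed form (Theorem 2.1). It follows that test-time forgetting vanishes without large samples, polynomial width or early stopping.
- We find the exact sample size and training time needed for a given test loss (Theorem 2.2). Both increase with the width. At the width used by TGM, both are of order $d^2$ up to logarithms.
- We show that a polylogarithmic factor below this sample size, the network classifies at chance level for every horizon, although it can fit each training set (Theorem 2.3).
- We show that small later datasets do cause catastrophic forgetting under the linear loss (Proposition 2.4). An analysis that treats the hinge loss as linear therefore cannot remove the sample-size term.

### 1.2 Related Works

The closest work is TGM. We use their model, and our first phase extends their linear-region computation to finite width and small samples. Mirzadeh et al. (2022) observed that wide networks forget less. Zheng et al. (2026) bound forgetting through algorithmic stability. Schliserman et al. (2026) describe weakly regularized homogeneous models as sequential projections and construct a small example of catastrophic forgetting. These works do not determine the sample size needed at a given width.

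For a single XOR task, Wei et al. (2019) proved that the neural tangent kernel needs $\Omega(d^2)$ samples, and Ji and Telgarsky (2020) matched this up to logarithms. Nearly linear sample size is achievable with small initialization (Glasgow, 2024) or large steps (Taheri, Thrampoulidis and Mazumdar, 2024). Our lower bound concerns the trained finite network, and it covers the whole range between $d$ and $d^2$ with the width as the only varying parameter.

The competition between signal learning and noise memorization is central to Cao et al. (2022) and, for XOR data, to Meng, Zou and Cao (2024). They assume $d=\widetilde\Omega(n^2)$, so that the noise vectors are nearly orthogonal. Our threshold lies at $n\gg d$.

Woodworth et al. (2020) showed that a hyperbolic sine interpolates between the kernel and rich regimes of quadratically parameterized models. Mean-field and state-evolution methods give precise predictions for related regression problems (Montanari and Urbani, 2025; Martin, Biroli and Bach, 2026; Girardin et al., 2026). In particular, Martin et al. find that width can raise the recovery threshold in a teacher–student model.

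### Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The symbols $\widetilde O,\widetilde\Theta,\widetilde\Omega$ hide polylogarithmic factors in $d$, and all limits are as $d\to\infty$. A probability is *negligible* if it decays faster than every inverse power of $d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 2 Main results

### 2.1 Problem Setup

#### 2.1.1 Sequential gradient descent

The network is
$$\Phi(w,x)=\frac1{2\sqrt m}\sum_{j=1}^m a_j\langle w^j,x\rangle^2 .$$
The signs $a_j\in\{\pm1\}$ are fixed and satisfy $|\sum_ja_j|\le\sqrt m\log d$, as random signs do w.o.p. The weights start from independent standard Gaussians.

On task $k$ we take $T_k$ full-batch gradient steps of size $\eta$ on the average hinge loss $(1-y\Phi(w,x))_+$ over $n_k$ independent samples. A sample contributes to the gradient when its margin $y\Phi(w,x)$ is below $1$. We write $w_k$ for the weights after task $k$. The test hinge loss of task $k$ is $F_k$, and its classification error is $\operatorname{err}_k$. Test-time forgetting is $F_k(w_K)-F_k(w_k)$.

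#### 2.1.2 XOR cluster tasks

In task $k$, the label $y$ is uniform on $\{\pm1\}$, and
$$x\sim\tfrac12\mathcal N(\mu_y^k,\sigma^2I_d)+\tfrac12\mathcal N(-\mu_y^k,\sigma^2I_d).$$
The $2K$ means are orthogonal and have norm $1/\sqrt d$. As in TGM, $s:=\sigma\sqrt d=\log^{-c}d$.

We assume throughout that $c\ge c_0$ is fixed, where $c_0$ is an absolute constant, and that for some fixed $p$,
$$K\le s^{-1/25},\qquad s^{-20}\le m\le d^p,\qquad 1\le n_k\le d^p,\qquad d^{-p}\le\eta\le1. \tag{1}$$
Any polylogarithmic number of tasks is thus allowed once $c$ is large enough. The horizons $T_k\in\{0,1,\dots,\infty\}$ are deterministic and otherwise arbitrary.

#### 2.1.3 A decomposition of the training margin

Put
$$\lambda=\frac{\sqrt m}{2d},\qquad\theta=s^4d\sqrt m,$$
and measure time within a task by $\tau=\eta t/(d\sqrt m)$. We will show that, until the loss saturates, every training margin of task $k$ is close to
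$$\gamma_k(\tau)=\underbrace{\lambda\sinh\tau}_{\text{learned signal}}+\underbrace{\theta\tau/n_k}_{\text{memorized noise}}.$$
Let $\tau_k^*$ solve $\gamma_k(\tau_k^*)=1$, and define
$$\rho_k=\lambda\sinh\Big(\min\Big\{\frac{\eta T_k}{d\sqrt m},\ \tau_k^*\Big\}\Big)\in[0,1).$$

### 2.2 Test loss and test-time forgetting

**Theorem 2.1 (Test loss).** *W.o.p., the following hold for all $k\le l\le K$.*

1. *Outside a set of negligible probability, test points of task $k$ satisfy $|y\Phi(w_l,x)-\rho_k|\le s^{1/7}$. Moreover,*
$$|F_k(w_l)-(1-\rho_k)|\le s^{1/7}.$$
*In particular, $|F_k(w_K)-F_k(w_k)|\le2s^{1/7}=o(1)$.*
2. *If $\eta T_k\ge n_k\sqrt m$, gradient descent on task $k$ reaches zero training loss and halts.*

Since $\rho_k$ involves no parameter of any other task, a task that has been learned is retained even if the later tasks have one sample each or are trained forever. For wide networks trained to zero loss, the formula simplifies to
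$$F_k(w_K)=\frac{2s^4d^2}{n_k+2s^4d^2}+o(1)\qquad(m\gg d^2).$$

### 2.3 Lower bounds on sample size and training time

For $\varepsilon\in(0,1)$ define
$$\Lambda_\varepsilon=d\sqrt m\,\operatorname{arsinh}\frac{2(1-\varepsilon)d}{\sqrt m},\qquad n_\varepsilon=\frac{s^4}{\varepsilon}\Lambda_\varepsilon .$$

**Theorem 2.2 (Sharp thresholds).** *Fix $\varepsilon,\delta\in(0,1)$. W.o.p., for all $k\le l\le K$:*

1. *If $n_k\le(1-\delta)n_\varepsilon$ or $\eta T_k\le(1-\delta)\Lambda_\varepsilon$, then $F_k(w_l)>\varepsilon$.*
2. *If $n_k\ge(1+\delta)n_\varepsilon$ and $\eta T_k\ge(1+\delta)\Lambda_\varepsilon$, then $F_k(w_l)<\varepsilon$ and $\operatorname{err}_k(w_l)$ is negligible.*

Both thresholds are strictly increasing in $m$, because $\operatorname{arsinh}$ is strictly concave on $[0,\infty)$. Their leading terms are as follows.

| Width | Training time $\Lambda_\varepsilon$ | Samples $n_\varepsilon$ |
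|---|---|---|
| $m\ll d^2$ | $\frac12d\sqrt m\log(d^2/m)$ | $\frac{s^4}{2\varepsilon}d\sqrt m\log(d^2/m)$ |
| $m\gg d^2$ | $2(1-\varepsilon)d^2$ | $\frac{2(1-\varepsilon)}{\varepsilon}s^4d^2$ |

At the width of TGM, the exponent $2$ cannot be improved in either resource. Reducing the width from $d^8K^4$ to any $m\gg d^2$ changes nothing to leading order, and reducing it further saves both samples and time.

The same sample scale governs the classification error.

**Theorem 2.3 (Memorization without learning).** *If $n_k\le s^{10}d\min\{\sqrt m,d\}$ for every $k$, then for any horizons, w.o.p., $\operatorname{err}_k(w_l)\ge\frac12-o(1)$ for all $k,l\le K$.*

### 2.4 Continual learning with the linear loss

The train-time analysis of TGM, and several of their experiments, use the loss $1-y\Phi$. It agrees with the hinge loss under their scalings. For smaller samples the two behave differently.

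**Proposition 2.4.** *Let $K=2$, $m\ge d^8$, $\eta T_1=\eta T_2=d^2$, $n_1\ge d^2$ and $d\le n_2\le s^9d^2$. With probability $1-o(1)$, the linear loss gives $\operatorname{err}_1(w_1)=o(1)$ and $\operatorname{err}_1(w_2)\ge\frac12-o(1)$, whereas the hinge loss gives $\operatorname{err}_1(w_2)=o(1)$.*

All proofs are in the appendix.

## 3 Conclusions and Future Work

In the model of TGM, samples and training time are spent on acquiring tasks, and their exact cost grows with the width. The saturation of the hinge loss provides retention at no further cost.

Our lower bounds concern gradient descent with $\eta\le1$ and are not information-theoretic. We treat test-time forgetting only, and we have not optimized the powers of $s$. In particular, the theorems do not describe how the $o(1)$ forgetting varies with the sample size in a fixed dimension. The logistic loss is a natural next case. It never halts, so very long training might compensate for missing samples.

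# Appendix

## A Preliminaries

### A.1 Conventions and rescaling

We write $X\lesssim Y$ or $X=O_*(Y)$ if $|X|\le Y\log^Cd$ for large $d$, where $C$ is absolute and in particular independent of $c$ and $p$. Finitely many such $C$ occur, and we choose $c_0$ so that $\log^Cd\le s^{-1/200}$ for all of them. Each concentration bound below holds w.o.p. and is used polynomially many times. We work on the intersection of these events.

Rescale the inputs to $z=\sqrt d\,x=\mu+sg$, where $g$ is standard Gaussian and $\mu$ is a unit mean. Let
$$W=(2d\sqrt m)^{-1/2}[w^1,\dots,w^m],\qquad J=\operatorname{diag}(a_j),$$
and let $W^\pm$ collect the columns with $a_j=\pm1$. The initial matrix $G$ has independent $\mathcal N(0,\lambda/m)$ entries. Define
$$Q(W)=WJW^\top,\qquad b(W)=s^2\operatorname{tr}Q(W).$$
Then $\Phi=z^\top Q(W)z$, and $b(W)$ acts as an output bias.

Until Appendix D we fix a task and drop its index. Its means are $\pm u$ for $y=1$ and $\pm v$ for $y=-1$, and its training margins are $M_j(W)=y_jz_j^\top Q(W)z_j$. With $h=\eta/(d\sqrt m)$, one gradient step maps $W$ to
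$$\widetilde W=W+\sum_j\alpha_jy_jz_jz_j^\top WJ=W+\tfrac12\sum_j\alpha_j\nabla M_j(W),\qquad\alpha_j=\frac hn\mathbf 1\{M_j(W)<1\}. \tag{2}$$
Sample $j$ is *active* if $\alpha_j>0$.

Set $\omega=(1+\lambda)^{-1/2}$, $H=sm^{1/4}$ and $\Gamma=s^{-1/20}$. Define $\tau_*$ and $\bar\tau$ by $\gamma(\tau_*)=1$ and $\gamma(\bar\tau)=2$. From (1) and the convexity of $\gamma$ we obtain the following relations, which we use without further comment:
$$m^{-1/4}\le2s^5\omega,\qquad\omega m^{1/4}\le\sqrt{2d},\qquad\theta=s^2dH^2=2\lambda s^4d^2,$$
$$\tau_*\le n/\theta,\qquad\tau_*\lesssim\omega^2,\qquad\bar\tau\le2\tau_*,\qquad\lambda e^{\bar\tau}\le4\omega^{-2}.$$

### A.2 Concentration

**(P1)** For a fixed matrix $B$, the Hanson–Wright inequality gives $\|Bg\|\lesssim\|B\|$ and $|g^\top Bg-\operatorname{tr}B|\lesssim\|B\|$. Hence $\|Bz\|\lesssim\|B\|$ for a sample $z$. Also $\|Be\|\lesssim\|B\|/\sqrt d$ when $e$ is uniform on the unit sphere of a subspace of dimension at least $d/2$.

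**(P2)** For $B$ independent of $G$, the same inequality gives
$$\langle G^\pm,BG^\pm\rangle=\tfrac\lambda2\operatorname{tr}B+O_*\big((|\operatorname{tr}B|+\|B\|)/d\big).$$
In particular, $\|BG\|\lesssim\sqrt\lambda\|B\|$, and $\|G^{\pm\top}f\|^2=\frac\lambda2\|f\|^2(1+O_*(m^{-1/2}))$ for an independent vector $f$. In a fixed orthonormal basis, all entries of $Q(G)$ are $O_*(1/d)$. So $\|Q(G)\|\lesssim1$ and $|b(G)|\lesssim s^2$. The usual bound on Gaussian singular values gives $\|G\|_{\rm op}\lesssim1/\omega$.

**(P3)** Let $\mathcal B=\{W:\|W-G\|\le2\Gamma\omega\}$. By (P2), every $W\in\mathcal B$ satisfies
$$\|W\|_{\rm op}\lesssim\Gamma/\omega,\qquad\|Q(W)\|\lesssim\Gamma^2,\qquad\|W\|^2=(1+o(1))\sqrt m/2.$$
If $(z,y)$ is independent of $W$, then (P1) gives
$$y\,z^\top Q(W)z=y\,\mu^\top Q(W)\mu+y\,b(W)+O_*(s\Gamma^2). \tag{3}$$
We will also use the elementary bound $|b(W)-b(W')|\le s^2\|W+W'\|\|W-W'\|$.

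**(P4)** Every sample satisfies $\|z_j\|^2=s^2d(1+O(s^4))$. Write
$$A=\frac1n\sum_jy_jz_jz_j^\top=A_0+E,\qquad A_0=\tfrac12(uu^\top-vv^\top).$$
Truncate at $\|z\|^2\le2s^2d$, which changes the means negligibly. The summands then have norm and matrix variance $O(s^2d)$. The Hilbert-space Hoeffding inequality and the matrix Bernstein inequality give
$$\|E\|+|\operatorname{tr}A|\lesssim\frac{s^2d}{\sqrt n},\qquad\|E\|_{\rm op}\lesssim\sqrt{\frac{s^2d}n}+\frac{s^2d}n.$$
Since $\bar\tau/\omega^2\lesssim1$ and $(\bar\tau/\omega^2)\,s^2d/n\lesssim s^8$, it follows that
$$\bar\tau\|E\|_{\rm op}\lesssim s^4\omega^2. \tag{4}$$
The same bounds hold for $A^{(i)}=A-\frac1ny_iz_iz_i^\top$.

### A.3 Two restricted isometry bounds

**Lemma A.1.** *W.o.p., for all $\pi\in\mathbb R^n$ and all $f_1,\dots,f_n\in\mathbb R^m$ of norm at most one,*
$$\Big\|\sum_j\pi_jz_jf_j^\top\Big\|\lesssim s\sqrt d\,\|\pi\|+\|\pi\|_1, \tag{5}$$
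$$\sqrt\theta\,\|\pi\|\lesssim\Big\|\sum_j\pi_jz_j(sG^\top g_j)^\top\Big\|+\|\pi\|_1/\omega. \tag{6}$$
*Moreover, $\|\sum_{j\in I}z_jz_j^\top\|_{\rm op}\lesssim s^2d+|I|$ for every $I\subseteq\{1,\dots,n\}$.*

*Proof.* A standard Gaussian $d\times r$ matrix has operator norm above $\sqrt d+\sqrt r+\sqrt r\log d$ with probability at most $e^{-r\log^2d/2}$. A union bound over $I$ gives the last claim.

Sort the entries of $\pi$ by decreasing modulus and split them into blocks of size $r$. The Euclidean norms of all blocks after the first sum to at most $\|\pi\|_1/\sqrt r$. Taking $r=\lceil s^2d\rceil$ gives $\|\sum_j\pi_jz_j\|\lesssim s\sqrt d\|\pi\|+\|\pi\|_1$. Applying this to each column and using Minkowski's inequality gives (5).

For (6) we use the following case of Theorem 3.3 of Adamczak et al. (2011).

> Let $Y_1,\dots,Y_N\in\mathbb R^D$ be independent and centered, with $\|\langle Y_j,e\rangle\|_{\psi_1}\le\psi$ for all unit $e$, and let $r\le D\le N$. The restricted isometry constant of order $r$ of $D^{-1/2}[Y_1,\dots,Y_N]$ is at most $\frac14+C(\psi+2)^2\sqrt{r/D}\log(eN\sqrt D/r^{3/2})$, except with probability at most $Ce^{-\sqrt r/C}+2\Pr(\max_j|\|Y_j\|^2/D-1|\ge\frac14)$.

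Condition on $G$, and form $\lfloor m/q\rfloor$ disjoint groups of $q=\min\{m,\lfloor d/4\rfloor\}$ columns. Each group has least singular value at least $\frac14\sqrt{d\lambda/m}$. For one group, let $O$ be an orthonormal basis of its span. Let $O'$ consist of $\lfloor d/2\rfloor$ orthonormal vectors orthogonal to $O$, $u$ and $v$.

Each $Y_j=(O'^\top g_j)(O^\top g_j)^\top$ is a product of two independent standard Gaussian vectors, and has dimension $D=q\lfloor d/2\rfloor$. So $\psi=O(1)$, and the norms concentrate w.o.p. because $q\ge s^{-20}$. Add independent copies if $n<D$. For $r=\lfloor D/\log^3d\rfloor$, the isometry constant is then at most $\frac12$. The block decomposition gives
$$\Big\|\sum_j\pi_jY_j\Big\|\ge\tfrac12\sqrt D\,\big(\|\pi\|-3\|\pi\|_1/\sqrt r\big)_+.$$
The columns of the matrix in (6) that belong to this group have total norm at least $\frac14s^2\sqrt{d\lambda/m}\,\|\sum_j\pi_jY_j\|$. Summing squares over the groups gives (6), since $s^4d^2\lambda=\theta/2$ and $\theta/r\lesssim\sqrt m/q\lesssim\omega^{-2}$. ∎

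## B The linear phase

Call a random starting point $S=G+\Delta$ *admissible* if:

- $(S,G)$ is independent of the current data;
- the law of $\Delta$ is invariant under left multiplication by orthogonal matrices that fix the means of all earlier tasks;
- $\|\Delta\|\le\Gamma\omega$.

Conclusions about $S$ are asserted on the event that this norm bound, and any assumed bound on $b(S)$, hold. The exceptional events do not depend on these bounds.

Define the linear trajectory by $X_0=S$ and $X_{t+1}=X_t+hAX_tJ$. Define $X_t^{(i)}$ in the same way with $A^{(i)}$ in place of $A$.

**Lemma B.1.** *Let $S$ be admissible. W.o.p., for all $t,t'\le\bar\tau/h$ and all $i$, with $\tau=ht$:*

1. $\|X_t-X_{t'}\|\lesssim h|t-t'|/\sqrt{\tau_*}$.
2. *Both $u^\top Q(X_t)u$ and $-v^\top Q(X_t)v$ equal $\lambda\sinh\tau+O_*(s^4)$. Each earlier mean $\mu$ satisfies $\|(X_t-S)^\top\mu\|\lesssim s^4\omega$.*
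3. $|b(X_t)-b(S)|\lesssim s^2\Gamma$.
4. $\|X_t-X_t^{(i)}\|\lesssim\theta^{-1/2}$ *and* $\|(X_t-G)^\top z_i\|\lesssim\Gamma$.
5. $M_i(X_t)=\gamma(\tau)+y_ib(S)+O_*(s\Gamma^2)$.

*Proof.* We have $X_t^\pm=(I+B_t^\pm)S^\pm$, where $B_t^\pm=(I\pm hA)^t-I$. The proofs of parts 1–3 apply equally to $X_t^{(i)}$.

*Part 1.* Since $A_0$ has rank two, all but two eigenvalues $\nu$ of $A$ have modulus at most $\|E\|_{\rm op}$, and their squares sum to at most $\|E\|^2$. The other two have modulus at most $\frac12+\|E\|_{\rm op}$. By (4), either $\|E\|_{\rm op}\le1$ or $\bar\tau\le1$. In both cases,
$$\lambda\sum_\nu\nu^2e^{2\bar\tau|\nu|}\lesssim\lambda e^{\bar\tau}+\lambda\|E\|^2\lesssim\omega^{-2}+\theta/n\lesssim1/\tau_*. \tag{7}$$
As $B_{t+1}^\pm-B_t^\pm=\pm hA(I\pm hA)^t$, this gives
$$\sqrt\lambda\,\|B_t^\pm-B_{t'}^\pm\|\lesssim h|t-t'|/\sqrt{\tau_*},\qquad\text{and in particular}\qquad\sqrt\lambda\,\|B_t^\pm\|\lesssim\omega. \tag{8}$$

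Let $B$ be any such difference, and let $P$ project onto $\operatorname{span}(u,v)$. The invariance of $\Delta$ and (P1) give $\|P\Delta\|\lesssim\|\Delta\|/\sqrt d$. The matrix $B$ is independent of $\Delta$, and its law is invariant under conjugation by rotations fixing $u$ and $v$. Hence $\|Be\|\lesssim\|B\|\|e\|/\sqrt d$ whenever $e$ is a column of $(I-P)\Delta$ or an earlier mean. Together these give
$$\|B\Delta\|\lesssim\|B\|\|\Delta\|/\sqrt d\lesssim s^4\omega\sqrt\lambda\,\|B\|. \tag{9}$$
Part 1 follows from (8), (9) and (P2). In particular, $X_t\in\mathcal B$.

*Part 2.* Let $B=B_t^\pm$. For an earlier mean,
$$\|S^{\pm\top}B\mu\|\lesssim\sqrt\lambda\,\|B\|/\sqrt d+\|B\Delta\|\lesssim s^4\omega.$$
For $u$, telescoping gives $\|(I\pm hA)^{2t}-(I\pm hA_0)^{2t}\|_{\rm op}\le4\tau e^\tau\|E\|_{\rm op}$. By (4),
$$\lambda\|(I+B)u\|^2=\lambda e^{\pm\tau}+O_*(s^4).$$
Next, $\|\Delta^\top(I+B)u\|\le\|P\Delta\|+\|B\Delta\|\lesssim s^4\omega$. By (P2) and $\lambda e^\tau\le4\omega^{-2}$, we get $\|X_t^{\pm\top}u\|^2=\frac\lambda2e^{\pm\tau}+O_*(s^4)$. Subtracting the two signs gives the claim. The argument for $v$ is symmetric.

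*Part 3.* We have
$$\operatorname{tr}Q(X_t)-\operatorname{tr}Q(S)=\sum_\pm\pm\big(2\langle S^\pm,B_t^\pm S^\pm\rangle+\|B_t^\pm S^\pm\|^2\big).$$
Expand $S=G+\Delta$. By (P2), (8) and (9), the right side is $O_*(\Gamma+\lambda\max_\pm|\operatorname{tr}B_t^\pm|)$. Finally, by (P4) and (7),
$$\lambda|\operatorname{tr}B_t^\pm|\le\lambda\tau|\operatorname{tr}A|+\lambda\tau^2\sum_\nu\nu^2e^{\tau|\nu|}\lesssim\sqrt{\lambda\tau\cdot\theta\tau/n}+\tau^2/\tau_*\lesssim1.$$

*Part 4.* Put $f=G^\top z_i$, so that $\|f\|^2=\frac12H^2(1+O_*(s^4))$. By independence and (P1),
$$\|(X_r^{(i)}-G)^\top z_i\|\lesssim\Gamma,\qquad\|(I\pm hA^{(i)})^rz_i-z_i\|\lesssim\lambda^{-1/2}\lesssim s^4\|z_i\|.$$
The difference $D_t=X_t-X_t^{(i)}$ satisfies
$$D_t^\pm=\pm\frac hny_i\sum_{r<t}(I\pm hA^{(i)})^{t-1-r}z_iz_i^\top X_r^\pm.$$
Suppose that $\|D_r^\top z_i\|\le1$ for all $r<t$. Then $\|X_r^\top z_i-f\|\lesssim\Gamma\le\Gamma s^4H$, and so
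$$\Big\|D_t-\frac\tau ny_iz_if^\top J\Big\|\lesssim\frac\tau n\Gamma s^4\sqrt\theta. \tag{10}$$
Since $\tau/n\le2/\theta$, we get $\|D_t\|\lesssim\theta^{-1/2}$ and $\|D_t^\top z_i\|\lesssim1/H\le s^4$. This closes the induction and proves part 4.

*Part 5.* Expanding the quadratic form and using (10),
$$M_i(X_t)=M_i(X_t^{(i)})+\frac{2\tau}n\|z_i\|^2\|f\|^2+O_*(\Gamma s^4)=M_i(X_t^{(i)})+\frac{\theta\tau}n+O_*(\Gamma s^4).$$
Sample $i$ is independent of $X_t^{(i)}$, so (3) and parts 2–3 finish the proof. ∎

## C Training past the linear phase

### C.1 One-step inequalities

Each $M_j$ is a quadratic form, so $\langle\nabla M_j(W),U-W\rangle=M_j(U)-M_j(W)-M_j(U-W)$. For every $U$, the step (2) therefore satisfies
$$\|\widetilde W-U\|^2=\|W-U\|^2-\sum_j\alpha_j\big[M_j(U)-M_j(W)-M_j(U-W)\big]+\|\widetilde W-W\|^2. \tag{11}$$

Let $\beta=\|\sum_j\alpha_jz_jz_j^\top\|_{\rm op}$. By this definition and Lemma A.1, for every matrix $D$,
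$$\sum_j\alpha_j|M_j(D)|\le\beta\|D\|^2,\qquad\beta\lesssim\|\alpha\|_1+s^2dh/n. \tag{12}$$

Suppose that $\max_j\|W^\top z_j\|\le H$. Since $\|\alpha\|^2=\frac hn\|\alpha\|_1$ and $\|\alpha\|_1\le h$, (5) gives
$$\|\widetilde W-W\|^2\le\xi\|\alpha\|_1,\qquad\text{where }\ \xi\lesssim\frac{s^4}n+\frac{s^2}d\ \text{ and hence }\ \xi\tau_*\lesssim\frac{s^2\omega^2}d. \tag{13}$$

Finally, consider a step from a second point $W'$, with coefficients $\alpha'$ and corresponding $\beta'$. The cross term in the expansion of $\|\widetilde W-\widetilde W'\|^2$ is
$$\sum_j(\alpha_j-\alpha_j')\big(M_j(W)-M_j(W')\big)+\sum_j(\alpha_j+\alpha_j')M_j(W-W').$$
Every term of the first sum is nonpositive. As in the nonsmooth stability argument of Bassily et al. (2020), we obtain
$$\|\widetilde W-\widetilde W'\|^2\le(1+\beta+\beta')\|W-W'\|^2+2\|\widetilde W-W\|^2+2\|\widetilde W'-W'\|^2. \tag{14}$$
If the second step omits sample $i$, meaning that $\alpha_i'=0$, then (14) holds with the extra term $\frac hn(1+|M_i(W')|)$.

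### C.2 Gradient descent halts nearby

Let $W_t$ be the hinge-loss trajectory with $W_0=S$.

**Lemma C.1.** *Let $S$ be admissible, $s^{1/2}\le\kappa\le s^{1/4}$ and $|b(S)|\le\kappa/2$. Let $t_1$ be the last integer with $\gamma(ht_1)\le1-2\kappa$. W.o.p.:*

1. *$W_t=X_t$ for $t\le t_1$, and $\|W_t-X_{t_1}\|\lesssim\kappa\sqrt{\tau_*}$ for all $t\ge t_1$.*
2. *$|b(W_t)|\lesssim\Gamma\kappa$ for all $t$.*
3. *The training loss is zero once $\eta t\ge n\sqrt m$.*
4. *$\sum_{t\ge t_1}\beta_t\lesssim\kappa$ and $\sum_{t\ge0}\|W_{t+1}-W_t\|^2\lesssim s^2\omega^2/d$.*

*Proof.* **Setup.** Let $t_2$ be the first integer with $\gamma(ht_2)\ge1+2\kappa$. On $[0,\bar\tau]$, one step changes $\gamma$ by at most $2s^4$. By convexity, $ht_1$ and $ht_2$ are within $3\kappa\tau_*$ of $\tau_*$.

Lemma B.1 gives $|M_j(X_t)-\gamma(ht)|\le\kappa$. So all samples are active up to time $t_1$, and $W_t=X_t$ there. Put $V_r=W_{t_1+r}$ and $U=X_{t_2}$. Then
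$$1-4\kappa\le M_j(V_0)<1,\qquad M_j(U)\ge1+\kappa,\qquad R:=\|V_0-U\|\lesssim\kappa\sqrt{\tau_*}.$$

Following the leave-one-out method (see Ma et al., 2020), let $V_r^{(i)}$ start at $X_{t_1}^{(i)}$ and follow (2) with sample $i$ omitted. Put $U^{(i)}=X_{t_2}^{(i)}$. Both are independent of sample $i$.

Let $\ell=s\omega/d$ and $N=\lceil\ell n/h\rceil$, so that $s^{-8}\le N\le\operatorname{poly}(d)$. We claim that
$$\|V_r-U\|\le R\quad\text{and}\quad\max_i\|V_r-V_r^{(i)}\|\le d^{-1/2}\qquad\text{for all }r\le N. \tag{15}$$
This holds at $r=0$ by Lemma B.1(4). In Steps 1–3 we assume it for all $r\le t$, where $t\le N$, and deduce it for $t+1$.

**Step 1: a perceptron inequality.** For $r\le t$, independence and (P1) give
$$\|(V_r-U)^\top z_j\|\le\|(V_r^{(j)}-U^{(j)})^\top z_j\|+4s\lesssim R+d^{-1/2}+s\lesssim\kappa. \tag{16}$$
By (15), the same bound holds with any $V_r^{(i)}$ in place of $V_r$. Together with Lemma B.1(4), it shows that (13) applies to all $n+1$ runs.

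In (11) we now have $M_j(U)-M_j(V_r)\ge\kappa$ for active $j$, while $|M_j(U-V_r)|\lesssim\kappa^2$ and $\xi\lesssim s^4$. As in Novikoff (1962), we conclude that
$$\|V_{r+1}-U\|^2\le\|V_r-U\|^2-\tfrac\kappa2\|\alpha(r)\|_1, \tag{17}$$
and likewise for each leave-one-out run.

This proves the first half of (15) at $t+1$. Every run starts within $R+O_*(\theta^{-1/2})$ of $U$. Hence it stays in $\mathcal B$ and satisfies $\sum_{r\le t}\|\alpha(r)\|_1\lesssim\kappa\tau_*+1/(\kappa\theta)$. By (12) and (13), each run obeys
$$\sum_{r\le t}\beta_r\lesssim\kappa+s^2d\ell\lesssim\kappa,\qquad\sum_{r\le t}\|V_{r+1}-V_r\|^2\lesssim s^2\omega^2/d. \tag{18}$$

**Step 2: the bias.** We show that $|b(V_r)-b(V_0)|\lesssim\Gamma\kappa$ for $r\le t$. If $n<d$, then (P3) already bounds the left side by $O_*(s^2m^{1/4}\kappa\sqrt{n/\theta})=O_*(\kappa)$.

Let $n\ge d$, and let $\mathcal L_r$ be the training loss at $V_r$. We first bound $\mathcal L_r$ by the suffix-averaging argument of Shamir and Zhang (2013). For $a\le r'\le r$,
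$$\sum_j\alpha_j(r')\big(M_j(V_a)-M_j(V_{r'})\big)\ge h(\mathcal L_{r'}-\mathcal L_a).$$
Sum (11) over $r'=a,\dots,r$ with comparator $V_a$, and use (13) and (16). The average $\overline{\mathcal L}_a$ of $\mathcal L_a,\dots,\mathcal L_r$ is then at most $\mathcal L_a+\kappa$. Equivalently, $\overline{\mathcal L}_{a+1}\le\overline{\mathcal L}_a+\kappa/(r-a)$ for $a<r$. Hence
$$\mathcal L_r\le\mathcal L_0+\kappa(2+\log N)\lesssim\kappa.$$

Let $I_\pm$ be the two label classes. Each has size at least $n/3$. Put $\Sigma_\pm=\frac1n\sum_{j\in I_\pm}(z_jz_j^\top-s^2I)$. As in (P4), $\|\Sigma_\pm\|_{\rm op}\lesssim1$ and $\|\Sigma_\pm\|\lesssim1+s^2d/\sqrt n$. By (P2), $\|\Sigma_\pm G\|\lesssim\tau_*^{-1/2}$. Therefore
$$|\langle\Sigma_\pm,Q(V_r)-Q(V_0)\rangle|\le\|\Sigma_\pm(V_r+V_0)\|\,\|V_r-V_0\|\lesssim(\tau_*^{-1/2}+\Gamma)\,\kappa\sqrt{\tau_*}\lesssim\Gamma\kappa.$$
Since $M_j(V_0)<1$,
$$\mathcal L_r\ge\frac1n\sum_{j\in I_\pm}\big(M_j(V_0)-M_j(V_r)\big)=\mp\frac{|I_\pm|}n\big(b(V_r)-b(V_0)\big)+O_*(\Gamma\kappa).$$
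Using both signs proves the claim. With Lemma B.1(3), it gives $|b(V_r)|\lesssim\Gamma\kappa$.

**Step 3: closing the induction.** By (P3), (15) and Step 2,
$$|M_i(V_r^{(i)})|\lesssim\Gamma^2+s^2m^{1/4}d^{-1/2}\lesssim\Gamma^2/\omega.$$
Iterating (14) with its extra term, and using (18),
$$\|V_{t+1}-V_{t+1}^{(i)}\|^2\lesssim\frac1\theta+\frac{\ell\,\Gamma^2}\omega+\frac{s^2\omega^2}d\lesssim\frac{s\Gamma^2}d.$$
This is less than $1/d$, so (15) is proved.

**Step 4: termination.** Suppose that some sample is active at every $r<N$. Let $\pi(t)=\sum_{r=t}^{N-1}\alpha(r)$. Fix $t\le N/2$, and write $\pi=\pi(t)$ and $Y=\|V_N-V_t\|$. By our supposition, $\|\pi\|_1\ge\ell/2$.

Summing (17) gives $\frac\kappa2\|\pi\|_1\le2RY$, so
$$\|\pi\|_1\lesssim\sqrt{\tau_*}\,Y. \tag{19}$$

Next,
$$(V_N-V_t)J=\sum_j\pi_jy_jz_j\bar f_j^\top,$$
where each $\bar f_j$ is a convex combination of the vectors $V_r^\top z_j$. By (16), Lemma B.1(4) and $\|G\|_{\rm op}\lesssim1/\omega$, we have $\|\bar f_j-sG^\top g_j\|\lesssim\Gamma/\omega$. Combining (5) and (6),
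$$\sqrt\theta\,\|\pi\|\lesssim Y+\frac\Gamma\omega\big(s\sqrt d\,\|\pi\|+\|\pi\|_1\big).$$
The term with $\|\pi\|$ on the right can be absorbed, because $s\sqrt d/\omega\le2s^4\sqrt\theta$. With (19), this gives
$$\theta\|\pi\|^2\lesssim\Gamma^2Y^2. \tag{20}$$

We now bound $Y$ from above. By (16), $(1-M_j(V_t))_+\le|M_j(U)-M_j(V_t)|\le H$. Iterate (11) from $t$ to $N$ with comparator $V_t$, using (12), (13) and (18):
$$Y^2\le2H\sum_{j\text{ active at }t}\pi_j+2\xi\|\pi\|_1.$$
By (19) and $\|\pi\|_1\ge\ell/2$, the last term is $O_*(\xi\tau_*/\ell)\,Y^2=O_*(s)\,Y^2$, so it too can be absorbed. Furthermore,
$$\frac hn\sum_{j\text{ active at }t}\pi_j\le\|\pi(t)\|^2-\|\pi(t+1)\|^2.$$
Substituting into (20),
$$\frac{\theta h}{\Gamma^2Hn}\,\|\pi(t)\|^2\lesssim\|\pi(t)\|^2-\|\pi(t+1)\|^2.$$

Thus $\|\pi(t)\|^2$ decays geometrically for $t\le N/2$. We have $\|\pi(0)\|\le1$, $Nh/n\ge\ell$ and $\theta\ell/H=s^4\omega m^{1/4}\ge1/(2s)$. It follows that
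$$\|\pi(\lfloor N/2\rfloor)\|^2\le e^{-\log^2d}<(h/n)^2.$$
So no sample is active at time $\lfloor N/2\rfloor$, which is a contradiction.

The loss therefore vanishes at some $r<N$, and the trajectory is constant from then on. Since
$$\eta(t_1+N)\le n/s^4+2sn\sqrt m\le n\sqrt m,$$
part 3 holds. The other parts follow from (15), Step 2 and (18), with Lemma B.1 and (13) covering the times before $t_1$. ∎

### C.3 The bias does not compound

Applied repeatedly, Lemma C.1 would let the bias grow by a factor $O_*(\Gamma)$ per task. The next lemma removes this factor.

**Lemma C.2.** *Let $S$ be the actual starting point of a task, with $\|S-G\|\le\Gamma\omega/2$ and $|b(S)|\le s^{1/4}/2$. W.o.p., for all $t$,*
$$|b(W_t)|\le\big(1+O_*(s^{1/4})\big)|b(S)|+O_*(\Gamma s^{1/2}).$$

*Proof.* Gradient descent commutes with a simultaneous orthogonal transformation of the initialization and the data. Hence $S$ is admissible. Put
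$$S'=S(I-\zeta J),\qquad\zeta=\frac{b(S)}{2s^2\|S\|^2}.$$
Then $|\zeta|\le s^8$ and $\|S'-S\|\le2s^3\omega$. Also
$$b(S')=(1+\zeta^2)b(S)-2\zeta s^2\|S\|^2=\zeta^2b(S).$$
The map $S\mapsto S'$ commutes with orthogonal transformations, so $S'$ is admissible as well.

Apply Lemma C.1 to $S$ with $\kappa=s^{1/4}$ and to $S'$ with $\kappa'=s^{1/2}$. Let $W_t'$ be the trajectory from $S'$, and let $t_1\le t_1'$ be the two switching times. Then $|b(W_t')|\lesssim\Gamma s^{1/2}$ for all $t$.

For $t\le t_1$, the lemma follows from Lemma B.1(3). Up to that time both runs are linear, so $W'_{t_1}=W_{t_1}(I-\zeta J)$.

After $t_1$, both runs satisfy $\sum_t\beta_t\lesssim\kappa$. Indeed, the remaining linear steps of the second run contribute $O_*(\kappa\tau_*(1+s^2d/n))=O_*(\kappa)$, and Lemma C.1(4) covers the rest. Iterating (14), we get for all $t\ge t_1$
$$\|W_t-W_t'\|\le(1+O_*(\kappa))\,|\zeta|\,\|W_{t_1}\|+O_*(s\omega/\sqrt d).$$
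All points of $\mathcal B$ have norm $(1+O(\kappa))\|S\|$. By (P3),
$$|b(W_t)-b(W_t')|\le(1+O_*(\kappa))\,2s^2|\zeta|\,\|S\|^2+O_*(s^3).$$
Since $2s^2|\zeta|\|S\|^2=|b(S)|$, the lemma follows. ∎

## D Proofs of the main results

### D.1 Proof of Theorem 2.1

We check by induction that every task starts under the hypotheses of Lemma C.2. Initially, $S=G$ and $|b(G)|\lesssim s^2$. By Lemmas B.1 and C.1, each task moves the weights by $O_*(\sqrt{\tau_*})=O_*(\omega)$, whatever its horizon. The total movement is therefore $O_*(K\omega)$, which is at most $\Gamma\omega/2$. By Lemma C.2, the bias remains $O_*(K\Gamma s^{1/2})$, which is at most $s^{1/4}/2$. This completes the induction. Part 2 of the theorem is now Lemma C.1(3).

Take $\kappa=s^{1/4}$. For $W,W'\in\mathcal B$ and a unit vector $\mu$, (P3) gives
$$|\mu^\top(Q(W)-Q(W'))\mu|\lesssim(\Gamma/\omega)\,\|(W-W')^\top\mu\|. \tag{21}$$

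At the end of task $k$, each of its means $\mu$, with label $y$, satisfies
$$y\,\mu^\top Q\mu=\rho_k+O_*(\Gamma\kappa).$$
For $T_k\le t_1$ this is Lemma B.1(2). For $T_k>t_1$ we also use Lemma C.1(1), (21), and
$$0\le\rho_k-\lambda\sinh(ht_1)\le1-\gamma(ht_1)\le3\kappa.$$

By the same two lemmas, each later task changes $W^\top\mu$ by $O_*(\kappa\omega)$, and hence changes $\mu^\top Q\mu$ by $O_*(\Gamma\kappa)$. So after any task $l\ge k$, (3) gives
$$y\,\Phi(w_l,x)=\rho_k+O_*(K\Gamma s^{1/4})$$
outside a set of negligible probability. The same bound holds for $\mathbb E|y\Phi-\rho_k|$, since the random term in (3) has $L^2$ norm $O(s\|Q\|)$. Finally, $K\Gamma s^{1/4}\le s^{0.16}$, the hinge loss is $1$-Lipschitz, and $\rho_k<1$. This proves part 1. ∎

### D.2 Proof of Theorem 2.2

Let $\tau=\min\{hT_k,\tau_k^*\}$ and $\tau_\varepsilon=\Lambda_\varepsilon/(d\sqrt m)$. Then $\lambda\sinh\tau_\varepsilon=1-\varepsilon$ and $n_\varepsilon=\theta\tau_\varepsilon/\varepsilon$.

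*Part 1.* If $\tau\le(1-\delta/2)\tau_\varepsilon$, convexity gives $\rho_k\le(1-\delta/2)(1-\varepsilon)$. Otherwise the hypothesis on $T_k$ fails, so the one on $n_k$ holds, and
$$1-\rho_k\ge\frac{\theta\tau}{n_k}\ge\varepsilon\,\frac{1-\delta/2}{1-\delta}.$$

*Part 2.* If $\tau\ge(1+\delta/2)\tau_\varepsilon$, convexity gives $\rho_k\ge(1+\delta/2)(1-\varepsilon)$. Otherwise $\tau=\tau_k^*$, and
$$1-\rho_k=\frac{\theta\tau}{n_k}\le\varepsilon\,\frac{1+\delta/2}{1+\delta}.$$

In every case, $1-\rho_k$ lies a constant distance from $\varepsilon$ on the required side. Theorem 2.1 finishes the proof. ∎

### D.3 Proof of Theorem 2.3

The inequality of Carbery and Wright (2001) states that a polynomial $P$ of degree at most two in a standard Gaussian vector satisfies $\Pr(|P|\le a)\le C\sqrt{a/\|P\|_{L^2}}$.

Suppose that $\|Q\mu\|\le a$ for the means of task $k$. Then $|\Phi-s^2g^\top Qg|\le2a$ except with negligible probability. Since $s^2g^\top Qg$ is independent of the label,
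$$\operatorname{err}_k\ge\frac12-C\sqrt{\frac a{\max\{s^2\|Q\|,\,|b|\}}}-o(1). \tag{22}$$

Under the hypothesis, every task has $\tau_*\le n/\theta\le2s^6\omega^2$. By D.1, the weights after any task satisfy $\|W-G\|\lesssim Ks^3\omega$, and so $\|Q(W)-Q(G)\|\lesssim Ks^3$. By (P2), $\|Q(G)\mu\|\lesssim d^{-1/2}$. We may therefore take $a\lesssim Ks^3$.

It remains to bound $\|Q(G)\|$ from below. Let $G'$ and $G''$ be the first and last $\lfloor d/2\rfloor$ rows of $G$. Given $G''$, the quantity $\|G'JG''^\top\|^2$ is a sum of $\lfloor d/2\rfloor$ i.i.d. nonnegative Gaussian quadratic forms, each with mean $(\lambda/m)\|G''\|^2$. By (P1), it equals $\frac1{16}+o(1)$. Hence $\|Q(W)\|\ge\frac15$, and (22) gives
$$\operatorname{err}_k\ge\tfrac12-O_*(\sqrt{Ks})-o(1).\qquad∎$$

### D.4 Proof of Proposition 2.4

Each task lasts for time $\tau=1/(2\lambda)\le d^{-3}$. Under the hinge loss, $\rho_1=\frac12+o(1)$, and Theorem 2.1 applies.

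Consider the linear loss, and let $A_k$ be the matrix $A$ of task $k$. By (P4), $\|A_k\|_{\rm op}\lesssim1$. After task $l$ we have, with errors measured in operator norm,
$$W^\pm=\Big(I\pm\tau\sum_{k\le l}A_k+O_*(\tau^2)\Big)G^\pm,\qquad G^\pm G^{\pm\top}=\tfrac\lambda2I+O_*(d^{-1/2}).$$
Consequently,
$$\Big\|Q(W)-Q(G)-\sum_{k\le l}A_k\Big\|_{\rm op}\lesssim d^{-3}.$$

For $l=1$, (P2) and (P4) give $\|Q\|\lesssim1$, $|b|\lesssim s^2$ and $y\mu^\top Q\mu=\frac12+o(1)$. By (P1), $\operatorname{err}_1(w_1)=o(1)$.

For $l=2$, we have $\|Q\|_{\rm op}\lesssim1$ and
$$b=\frac{s^2}{n_2}\sum_jy_j\|z_j\|^2+O_*(s^2),$$
where the sum is over the second dataset. The labels are independent of the norms, so $b\sqrt{n_2}/(s^4d)$ converges in law to a standard Gaussian. Since $s^4d/\sqrt{n_2}\ge s^{-1/2}$, we have $|b|\ge s^{-1/4}$ with probability $1-o(1)$. Inequality (22) with $a\lesssim1$ then gives $\operatorname{err}_1(w_2)\ge\frac12-o(1)$. ∎
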